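# Contextual Reliability Revisited: One Lemma for Five Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can help a classifier in one context and mislead it in another. Ghosal, Setlur, Brown, Dragan and Raghunathan quantify this in a Gaussian model, where their main theorem gives the population accuracies of five algorithms. We derive these accuracies from one elementary lemma, with no subspace reduction, calibration theory or optimization of error functions. The argument also replaces their lower bounds for Explicit Non-spurious feature Prediction (ENP) by exact values.

The statement needs one correction. The original objectives use the exponential loss, while the original proof optimizes the 0-1 loss. For the 0-1 loss we prove the whole theorem for all parameters. For the exponential loss we prove it whenever the unconstrained per-context optima satisfy the norm constraint, and we show that it is false otherwise.

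## 1 Introduction

Robust learning often begins by choosing features to ignore. That choice is difficult when the value of a feature depends on the situation. In the motivating example of Ghosal et al. [1], a driver should heed a braking neighbor at a crosswalk, but not one who is preparing to turn. They call this setting *contextual reliability*. Their method, ENP, first predicts which features to keep and then classifies the masked input.

Their main result [1, Theorem 5.1] compares ENP with four baselines: empirical risk minimization (ERM), invariant risk minimization (IRM), worst-context robust optimization (conDRO), and an independent classifier per context (ICC). Its proof, the only one we know of, has several stages. It quotes Fisher's discriminant, confines the solutions to a plane, and changes the loss by appeal to calibration. It then optimizes a minimum and a weighted sum of error functions over a circle, and interchanges limits by the Moore–Osgood theorem.

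How much of this optimization is needed? We show that a single problem has to be solved: classifying a Gaussian signal accompanied by independent symmetric noise. Each algorithm reduces to that problem in a few lines. The proof is in Appendix B.1 and uses no result of [1].

The change of loss in [1] is not valid for all parameters, so we treat both losses together. Theorem 5.1 recovers every assertion of the original theorem, for each loss and each choice of parameters for which that theorem is true. Proposition 5.2 covers the remaining parameters.

## 2 Related Works

**Robustness in Gaussian models.** The model, the objectives and the baseline accuracy formulas are from [1], whose baselines adapt IRM [2] and group DRO [3]. So is the observation that weight on the second feature affects the two contexts in opposite ways. We turn that observation into a pointwise comparison of margins. In a related model, Sagawa et al. [4, Proposition 4] show that the population minimizer of a reweighted loss ignores the spurious feature.

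**Optimal linear classifiers.** The ideas in our lemma are classical. The optimal direction is Fisher's [5], and the density comparison is that of Neyman and Pearson [6]. Friedman, Hastie and Tibshirani [7] showed that the exponential loss is minimized at half the log-odds. We prove the version we need directly. Our contribution is the reduction of all five algorithms to it.

**Surrogate losses under constraints.** Classification calibration [8] concerns minimization over all measurable functions. Ben-David et al. [9] stress that it does not suffice for a restricted linear class. It is also known that a norm penalty turns the solution away from Fisher's direction when the noise is anisotropic; see, for example, [10, Section 7]. Proposition 5.2 is an instance of this effect.

## 3 The Two-Context Setting

**Data distribution.** Fix $\mu\in\mathbb R^d\setminus\{0\}$, $\sigma,\eta>0$ and $0<\gamma<1$. The context is $c_1$ with probability $p_c$ and $c_2$ otherwise. The label $y$ is uniform on $\{-1,1\}$ and independent of the context. Put $(s_1,\gamma_1)=(1,\gamma)$ and $(s_2,\gamma_2)=(-1,1/\gamma)$. Given $y$ and $c_i$, the input $x=(x_1,x_2,x_3)$ has independent blocks

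$$
x_1\sim\mathcal N(y\mu,\sigma^2I),\qquad
x_2\sim\mathcal N(s_iy\mu,\gamma_i\sigma^2I),\qquad
x_3\sim\mathcal N(s_i\mu,\eta^2I).
$$

**Models and losses.** Predictors $w=(w_1,w_2,w_3)$ lie in the Euclidean unit ball $\mathcal W_1\subset\mathbb R^{3d}$. The loss is either the 0-1 loss $\ell(z)=\mathbf 1\{z\le0\}$ or the exponential loss $\ell(z)=e^{-z}$. On context $c_i$, the accuracy of $w$ is $\Pr(yw^\top x>0\mid c_i)$ and its risk is

$$R_i(w)=\mathbb E[\ell(yw^\top x)\mid c_i].$$

**Algorithms.** All minimizations are over $\mathcal W_1$.

- ERM minimizes $p_cR_1+(1-p_c)R_2$.
- IRM minimizes the same objective subject to $w_2=w_3=0$.
- conDRO minimizes $\max(R_1,R_2)$.
- ICC uses a minimizer of $R_i$ on context $c_i$.
- ENP uses the masks $C_1x=(x_1,x_2,0)$ and $C_2x=(x_1,0,0)$. Its target predictor $w$ minimizes
$$p_cR_1(C_1w)+(1-p_c)R_2(C_2w).\tag{1}$$
Its feature predictor $g$ minimizes $\mathbb E\,\ell(sg^\top x)$, where $s=s_i$ on $c_i$. At test time it predicts the sign of $w^\top C_1x$ if $g^\top x>0$, and the sign of $w^\top C_2x$ otherwise.

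Appendix A relates these definitions to the text of [1].

## 4 How to Avoid Optimizing Each Objective?

A risk depends only on the law of the signed input $yx$. In either context this is a Gaussian vector together with independent symmetric noise, which is the case Lemma B.1 solves. That settles ICC. It also settles ENP's feature predictor, with $sx$ in place of $yx$. Three observations handle the objectives that couple the contexts.

**(1) One context gains nothing from $x_2$.** For any $w$, there is a context in which centering $yx_2$ can only raise the margin. Once centered, that block is symmetric noise. This settles conDRO and IRM.

**(2) Masking preserves optimality.** Deleting the second block of the best predictor for $c_1$ leaves the best predictor based on $x_1$. One vector therefore minimizes both terms of (1), and ENP faces no trade-off between contexts.

**(3) ERM tends to ICC on the majority context.** As $p_c\to1$, its objective tends to $R_1$, and compactness carries the solutions along.

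## 5 Analysing the Five Algorithms

Write $\Psi(u)=\frac12\operatorname{erfc}(-u)$, so that a $\mathcal N(m,v)$ variable is positive with probability $\Psi(m/\sqrt{2v})$. Following [1], let $\rho_1=\|\mu\|/(\sqrt2\sigma)$ and $\rho_2=\|\mu\|/(\sqrt2\eta)$. Define

$$
\alpha_0=\Psi(\rho_1),\qquad
\alpha_1=\Psi\big(\rho_1\sqrt{1+1/\gamma}\big),\qquad
\alpha_2=\Psi\big(\rho_1\sqrt{1+\gamma}\big),
$$

$$
\beta=\Psi\bigg(\frac{\rho_1(\gamma-1)}{\sqrt{\gamma^2+1/\gamma}}\bigg),\qquad
q=\Psi(\rho_2),\qquad
\kappa=\frac{\|\mu\|\sqrt{1+\gamma^{-2}}}{\sigma^2}.
$$

**ENP's accuracy can be computed exactly.** With the correct mask, ENP matches ICC on $c_1$ and IRM on $c_2$. It selects that mask with probability $q$.

**Theorem 5.1 (population accuracies).** *Let $\ell$ be the 0-1 loss, or let $\ell$ be the exponential loss and $\kappa\le1$. Every objective has a solution, and every choice of solutions has the following accuracies.*

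| Method | On $c_1$ | On $c_2$ |
|---|---|---|
| IRM and conDRO, any $p_c$ | $\alpha_0$ | $\alpha_0$ |
| ICC, any $p_c$ | $\alpha_1$ | $\alpha_2$ |
| ERM, in the limit $p_c\to1$ | $\alpha_1$ | $\beta$ |
| ENP, any $p_c>0$ | $q\alpha_1+(1-q)\alpha_0$ | $q\alpha_0+(1-q)\beta$ |

The first three rows are the values in [1, Theorem 5.1]. For ENP with $p_c\ge1/2$, that theorem asserts the lower bounds $q\alpha_1$ on $c_1$ and $q\Psi(\rho_1/\sqrt{1+\gamma^{-3}})$ on $c_2$. Both follow from the last row, because $\Psi$ is positive and increasing.

**The condition for the exponential loss cannot be removed.** The number $\kappa$ is the norm of the unconstrained minimizer of $R_1$. When that vector lies outside $\mathcal W_1$, the constraint changes the direction of the solution.

**Proposition 5.2 (active norm constraint).** *Let $\ell$ be the exponential loss, $\kappa>1$ and $p_c>0$.*

1. *IRM and conDRO still have accuracy $\alpha_0$ on both contexts, and ENP has accuracy at least $q\alpha_0$ on $c_2$.*
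2. *ICC has accuracy below $\alpha_1$ on $c_1$. It has accuracy $\alpha_2$ on $c_2$ if and only if $\gamma\kappa\le1$.*
3. *As $p_c\to1$, the limiting accuracy of ERM is below $\alpha_1$ on $c_1$ and above $\beta$ on $c_2$.*
4. *For all sufficiently small $\eta$, ENP has accuracy below $q\alpha_1$ on $c_1$.*

The assumption $\gamma\ll1$ in [1] does not exclude this case, since $\kappa\to\infty$ as $\gamma\to0$ with $\mu$ and $\sigma$ fixed.

## 6 Conclusion

The population comparison in [1] follows from one fact about a Gaussian signal with symmetric noise. The reduction also explains ENP's advantage in this model: its masks let a single weight vector be optimal for the retained features in both contexts. The comparison always holds for the 0-1 loss. For the exponential loss it holds exactly when $\kappa\le1$.

## Appendix A: Further details on the setting in Section 3

**Context information.** As in the proof in [1], ICC is evaluated with the true context. ENP's target predictor is trained with true masks and evaluated with predicted masks. We do not need the rebalancing of contexts that [1] uses for the feature predictor.

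**The ENP objective.** In (1), each mask is applied to its own context, as the proof in [1] specifies. The displayed objective in [1, Appendix A] instead takes both expectations over the full mixture. We read this as a misprint, because the theorem would otherwise fail.

To see this, take the exponential loss and $p_c=1/2$. That objective depends on $w_2$ only through the factor $h_1+h_2+2$, where $h_i=\exp(-s_i\mu^\top w_2+\gamma_i\sigma^2\|w_2\|^2/2)$. Since $h_1h_2>1$ for $w_2\ne0$, the AM–GM inequality forces $w_2=0$. The accuracy on $c_1$ would then be at most $\alpha_0$, which is below $q\alpha_1$ for small $\eta$.

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $w\propto a$ when $w$ is a *positive* multiple of $a$, and put $\hat a=a/\max(1,\|a\|)$. We prove the lemma first and then take the algorithms in turn.

**Lemma B.1 (Gaussian signal with symmetric noise).** *Let $V=(Z,N)$, where $Z\sim\mathcal N(m,\Sigma)$ with $m\ne0$ and $\Sigma\succ0$, and $N$ is independent of $Z$ with a positive even density. Put $a=(\Sigma^{-1}m,0)$. If $\ell$ is the exponential loss, assume that $\|a\|\le1$ or that $\Sigma$ is a multiple of $I$. Then $\hat a$ minimizes $\mathbb E\,\ell(w^\top V)$ over the unit ball, and every minimizer satisfies $w\propto a$.*

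*Proof.* Consider the 0-1 loss. The vector $w=0$ has risk $1$ and is not optimal. The density $f$ of $V$ satisfies $f(v)=e^{2a^\top v}f(-v)$. For $w\ne0$, let $D=\{v:w^\top v<0<a^\top v\}$. Up to a null set, $w$ and $a$ disagree exactly on $D\cup(-D)$, so

$$\Pr(w^\top V\le0)-\Pr(a^\top V\le0)=\int_D\big(f(v)-f(-v)\big)\,dv.$$

The integrand is positive on the open set $D$, which is empty exactly when $w\propto a$.

For the exponential loss, write $w=(u,u')$. Independence and symmetry give

$$\mathbb E\,e^{-w^\top V}
=e^{-m^\top\Sigma^{-1}m/2}\cdot
e^{(u-\Sigma^{-1}m)^\top\Sigma(u-\Sigma^{-1}m)/2}\cdot
\mathbb E\cosh(u'^\top N).\tag{2}$$

The last factor is minimized only at $u'=0$. Under either assumption, the middle factor is minimized over $\|u\|\le1$ only at the point of that ball nearest to $\Sigma^{-1}m$. Hence $\hat a$ is the unique minimizer. ∎

*Proof of Theorem 5.1.* Let $V_i$ have the law of $yx$ given $c_i$. Its first two blocks are $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(s_i\mu,\gamma_i\sigma^2I)$, and its third has a positive even density. The three blocks are independent, because conditioning on $(y,x_3)$ does not change the product law of the first two. Put

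$$a_0=\sigma^{-2}(\mu,0,0),\qquad a_1=\sigma^{-2}(\mu,\mu/\gamma,0),\qquad a_2=\sigma^{-2}(\mu,-\gamma\mu,0).$$

All three have norm at most $\|a_1\|=\kappa$.

The margin $(\mu,t\mu,0)^\top V_i$ is Gaussian with mean $(1+s_it)\|\mu\|^2$ and variance $(1+\gamma_it^2)\sigma^2\|\mu\|^2$. So any $w\propto(\mu,t\mu,0)$ has accuracy

$$A_i(t)=\Psi\bigg(\rho_1\frac{1+s_it}{\sqrt{1+\gamma_it^2}}\bigg)\tag{3}$$

on $c_i$. Substituting $t=0,\ 1/\gamma,\ -\gamma$ shows that $a_0$ has accuracy $\alpha_0$ on both contexts, $a_1$ has accuracies $\alpha_1$ on $c_1$ and $\beta$ on $c_2$, and $a_2$ has accuracy $\alpha_2$ on $c_2$. It remains to identify the direction of each solution.

*ICC.* Apply the lemma to $V_i$, with the third block as $N$. It shows that $\hat a_i$ minimizes $R_i$ and that every minimizer satisfies $w\propto a_i$.

*conDRO.* Let $U_i=V_i-(0,s_i\mu,0)$. The lemma applies to $U_i$ with the last two blocks as $N$, and with $a=a_0$. Given $w$, choose $i$ such that $s_i\mu^\top w_2\le0$. Then $w^\top V_i\le w^\top U_i$. Since $\ell$ is nonincreasing,

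$$\max_jR_j(w)\ \ge\ \mathbb E\,\ell(w^\top U_i)\ \ge\ \mathbb E\,\ell(\hat a_0^\top U_i)\ =\ R_1(\hat a_0)\ =\ R_2(\hat a_0).$$

The second inequality is strict unless $w\propto a_0$. Thus $\hat a_0$ is a solution, and every solution satisfies $w\propto a_0$.

*IRM.* When $w_2=w_3=0$, we have $R_1(w)=R_2(w)$. So IRM minimizes the conDRO objective over a subset containing $\hat a_0$, and the same conclusion holds.

*ERM.* Accuracy is continuous at every $w\ne0$, because $V_i$ has a density. For the 0-1 loss, zero is not a solution and scale is irrelevant, so we may restrict to the unit sphere. For either loss, the risks are then continuous on a compact domain, and solutions exist. Each solution $w$ satisfies

$$p_cR_1(w)+(1-p_c)R_2(w)\le p_cR_1(\hat a_1)+(1-p_c)R_2(\hat a_1).$$

Every limit point of solutions as $p_c\to1$ therefore minimizes $R_1$, and so is a positive multiple of $a_1$. By compactness and continuity, the accuracies tend to $\alpha_1$ and $\beta$.

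*ENP.* The vector $C_1\hat a_1=\hat a_1$ minimizes $R_1$. The vector $C_2\hat a_1$ equals $\hat a_0$ when $\kappa\le1$, and is always a positive multiple of it. For either loss, it therefore minimizes $R_2$ over the IRM class, which contains every $C_2w$. So $\hat a_1$ minimizes both terms of (1). Since $p_c>0$, every solution $w$ must minimize the first term. Hence $C_1w\propto a_1$, and consequently $C_2w\propto a_0$.

For the feature predictor, apply the lemma on context $c_i$ with $Z=s_ix_3\sim\mathcal N(\mu,\eta^2I)$ and $N=s_i(x_1,x_2)$. Here $N$ is independent of $Z$, and symmetric because $y$ is uniform. Both contexts give the same minimizer $\hat b$, where $b=(0,0,\mu/\eta^2)$. So $\hat b$ minimizes their mixture, and every solution satisfies $g\propto b$.

The correct mask is thus chosen when $s_i\mu^\top x_3>0$. Given $c_i$, this event has probability $q$ and is independent of $(x_1,x_2,y)$. On $c_1$, ENP classifies by $a_1$ with probability $q$ and by $a_0$ otherwise. On $c_2$, it classifies by $a_0$ with probability $q$ and by $a_1$ otherwise. This gives the last row of the table. ∎

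### B.2 Proof of Proposition 5.2

This subsection is not needed for Theorem 5.1.

*Proof.* The arguments for conDRO, IRM and the feature predictor apply Lemma B.1 only with $\Sigma$ a multiple of $I$. They therefore hold for every $\kappa$.

Objective (1) equals

$$e^{-\mu^\top w_1+\sigma^2\|w_1\|^2/2}\Big(p_c\,e^{-\mu^\top w_2+\gamma\sigma^2\|w_2\|^2/2}+1-p_c\Big).$$

At a minimizer over $\mathcal W_1$, let $\theta\in(0,1]$ be the fraction of the bracket contributed by its exponential term. The Lagrange conditions for the logarithm of the objective give $\lambda\ge0$ with

$$(\sigma^2+\lambda)w_1=\mu,\qquad(\gamma\sigma^2+\lambda/\theta)w_2=\mu,\qquad\lambda w_3=0.$$

If $\lambda=0$, then $\|w\|\ge\kappa>1$. Hence $\lambda>0$, $\|w\|=1$, and

$$w\propto(\mu,t\mu,0),\qquad 0<t=\frac{\sigma^2+\lambda}{\gamma\sigma^2+\lambda/\theta}<\frac1\gamma.\tag{4}$$

The objective is convex, so its minimizers form a convex subset of the sphere. The minimizer is therefore unique, and it does not depend on $\eta$.

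The 0-1 case of Lemma B.1 gives $A_1(t)<\alpha_1$. Also $A_2(t)>A_2(1/\gamma)=\beta$, because the derivative of $(1-t)/\sqrt{1+t^2/\gamma}$ is $-(1+t/\gamma)(1+t^2/\gamma)^{-3/2}$, which is negative for $t\ge0$.

*ENP.* As in Appendix B.1, the accuracies are $qA_1(t)+(1-q)\alpha_0$ on $c_1$ and $q\alpha_0+(1-q)A_2(t)$ on $c_2$. The second is at least $q\alpha_0$. As $\eta\to0$ we have $q\to1$, so the first is eventually below $q\alpha_1$.

*ICC and ERM.* By (2), a minimizer of $R_1$ has $w_3=0$, so it is the vector (4) for $p_c=1$. The compactness argument in Appendix B.1 shows that ERM solutions converge to this vector. This proves item 3 and the first claim of item 2.

On $c_2$, Lemma B.1 applies if $\|a_2\|=\gamma\kappa\le1$. Otherwise, the same Lagrange calculation for $R_2$ gives $w\propto(\mu,t\mu,0)$ with $t=-(\sigma^2+\lambda)/(\sigma^2/\gamma+\lambda)$ and $\lambda>0$. Then $t\ne-\gamma$, so the accuracy is below $\alpha_2$ by the 0-1 case of the lemma. ∎

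The discrepancy need not vanish as $\gamma\to0$. Take $d=1$ and $\mu=\sigma=1$, and consider ICC on $c_1$, where $\theta=1$. The constraint $|w_2|\le1$ gives $\gamma+\lambda\ge1$, so $t<2$ in (4). By (3), the accuracy stays below $\Psi(3/\sqrt2)<1$ for every $\gamma$, whereas $\alpha_1\to1$.
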